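# Information Stability and Feedback Coding Theorems for Channels with Arbitrary Input Memory That Forget Their Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite transmission feedback information (FTFI) capacity $C_n$ is the supremum of directed information over $n$ uses of a channel. For a general channel it is known to be a coding rate when the maximizing input distributions are information stable. We prove this stability from conditions on the noise and on the memory in past *outputs* alone. Time variation, memory in past *inputs* and pathwise input constraints are unrestricted.

Suppose that the channel has no output memory and satisfies a one-letter moment condition, or that it has finite output memory with uniformly dominated and overlapping densities. Then, at every fixed error probability, the best feedback code carries $C_n+O(\sqrt n)$ nats. For an arbitrary causal function of the inputs observed in Gaussian noise, the bounds depend only on the noise dimension.

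For finite output alphabets we allow infinite output memory, with uniform overlap and square-summable Hellinger variations. The error probability then tends exponentially to zero below $C_n/n$ and to one above it. For every $\gamma<1/2$, the coding theorem fails for some channel with variations $O(k^{-\gamma})$. Under the square-summability assumptions we also treat average constraints on bounded Lipschitz costs, at cost levels where the limiting capacity–cost function exists and is not locally affine.

## I. Introduction

A channel with feedback, used $n$ times, is a sequence of conditional densities
$$q_i(b_i\mid b^{i-1},a^i),\qquad i=1,\dots,n,$$
where $a^i=(a_1,\dots,a_i)$ are inputs and $b^i$ are outputs. Initial data are fixed and known at both ends.

A *strategy* $\sigma$ chooses $a_i=\sigma_i(b^{i-1})$. A feedback code consists of one strategy for each of $N$ equiprobable messages, together with a decoder. Let $\varepsilon_n(N)$ be the infimum of the average error probability over such codes, and put
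$$N^*(n,\epsilon)=\sup\{N:\varepsilon_n(N)\le\epsilon\}.$$

An input distribution $\{P_i(da_i\mid a^{i-1},b^{i-1})\}$ induces an output density $\pi(b^n)$. The directed information density, the directed information [2] and the FTFI capacity are
$$\imath_n=\log\frac{\prod_i q_i(B_i\mid B^{i-1},A^i)}{\pi(B^n)},\qquad I(A^n\to B^n)=\mathbf E\,\imath_n,\qquad C_n=\sup I(A^n\to B^n).$$

Charalambous, Kourtellaris and Tzortzis [1] determined the information structures of the maximizing distributions for large classes of time-varying nonlinear channels. To interpret their formulas as coding rates, they require that $\imath_n/n$ and the transmission cost per symbol concentrate under these distributions. This is condition (C3) of [1, Section VI], and its verification is left there as an open question.

Some assumption is needed, since a single random output can decide the quality of the channel forever. Our objective is to show that memory in the inputs causes no such difficulty for $\imath_n$, however long or irreversible it is.

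### A. Literature Review

Tatikonda and Mitter [3] expressed the feedback capacity of a general channel as a limit inferior in probability. Their formula reduces to $\liminf C_n/n$ when information stability is assumed. Coding theorems without that assumption are known for:

- time-varying additive Gaussian channels under a power constraint [4];
- stationary channels with finite input memory and ergodic noise [5];
- several classes of time-invariant finite-state channels [6], [7], [8].

See [9] for a recent survey. These proofs use the Gaussian form of the optimizer or the repetition of a block strategy. Neither is available for a nonlinear time-varying channel with infinite input memory.

For memoryless channels without feedback, Polyanskiy and Verdú [10] and Liu, van Handel and Verdú [11] bound the size of a code by its mutual information plus $O(\sqrt n)$. Section III adapts the smoothing idea of [11], which rests on reverse hypercontractivity [12], [13]. With feedback, the output law of a codeword is not a product measure, and changing one output can change every later input. The tensorization must therefore be carried through a dynamic program.

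Section IV builds on Marton's coupling method [14] and on the causal blowing-up lemma of Kosut and Kliewer [15], who apply it to memoryless networks. Square-summable variations and block couplings come from the theory of $g$-measures [16], [17]. Our counterexample uses the idea of hierarchical majorities from [18], [19]. Continuity in the Rényi order, uniformly in the blocklength, is also the route taken in [20] for private communication over memoryless quantum channels.

### B. Channel Models: Motivation and Objectives

The alphabets $\mathbb A_i,\mathbb B_i$ are standard Borel spaces. The $q_i$ are Borel densities with respect to fixed $\sigma$-finite measures, written $db$. Each input may be restricted to a nonempty set $\mathbb A_i(a^{i-1})$ with Borel graph. This covers amplitude, energy and run-length constraints that hold on every path. Such constraints apply both to codes and to the definition of $C_n$.

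We call $q_i(\cdot\mid b^{i-1},a^i)$ a *row*. Two rows are *$k$-close* if they have the same $i$ and the same $a^i$, and their output histories agree in the last $k$ places. Times before 1 count as agreeing. The channel has *output memory $M$* if $M$-close rows are equal. In the terminology of [1], finite output memory is Class B, which contains Class C. Class A channels may have infinite output memory.

We consider four hypotheses.

**(H1) Gaussian noise.** $B_i=h_i(A^i)+V_i$, where the $h_i$ are arbitrary Borel maps and the $V_i$ are independent $N(0,I_d)$.

**(H2) No output memory.** $M=0$, and there are conditional probability densities $\nu_i(b\mid y)$ and constants $s\in(0,1/4]$, $\Gamma<\infty$ such that every row $q$ at time $i$ satisfies
$$\mathbf E\big[J_+^2e^{2sJ}\big]\le\Gamma,\qquad J=\log\frac{q(B)}{\nu_i(B\mid Y)},\qquad B,Y\ \text{independent with density } q. \tag{1}$$

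**(H3) Finite output memory.** $1\le M<\infty$, and there are probability densities $\mu_i$ and constants $\Lambda<\infty$, $\eta>0$ with two properties. Every row at time $i$ is at most $e^\Lambda\mu_i$. Any two $0$-close rows satisfy $\int\min(q,\tilde q)\ge\eta$.

**(H4) Fading output memory.** The output alphabet $\mathbb B$ is finite, and $k$-close rows satisfy $\mathsf h(q,\tilde q)\le\beta_k$, where
$$\mathsf h^2(q,\tilde q)=1-\sum_b\sqrt{q(b)\tilde q(b)},\qquad \beta_0<1,\qquad \sum_k\beta_k^2<\infty .$$

None of these hypotheses asks the channel to forget an input. The channel and the constraint sets may depend on $n$, provided that the constants do not. Section V gives examples.

### C. Methodology & Main Results

We embed $C_n$ in the family of Rényi feedback capacities $C_{n,\alpha}$, with $C_{n,1}=C_n$. Orders below one control achievability, and orders above one control the converse. Theorems III.1 and IV.1 show that $C_{n,\alpha}/n$ is continuous at $\alpha=1$, uniformly in $n$ and in the channel. When $C_n<\infty$, this has the following consequences (Theorem VI.1).

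1. Under any of (H1)–(H4), every asymptotically maximizing input distribution is information stable. The feedback capacity is $\liminf C_n/n$ at every error probability below one.
2. Under any of (H1)–(H3), $\log N^*(n,\epsilon)=C_n+O(\sqrt n)$ for fixed $\epsilon\in(0,1)$.
3. Under (H1), the error exponent within half a bit per dimension of capacity is at least Poltyrev's exponent [21], whatever the maps $h_i$ and the input constraints.

Theorem VI.2 shows that the exponent $1/2$ implicit in (H4) is critical. Theorem VI.3 treats average constraints on bounded Lipschitz costs under (H4). It proves both parts of (C3) wherever the limiting capacity–cost function exists and is not locally affine, and an example shows that they can fail on an affine piece.

## II. Extremum Problems of Directed Information and Rényi Capacity

Logarithms are natural. For a probability density $q$, a function $f\ge0$ and $\alpha>0$, $\alpha\ne1$, define
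$$\Phi_\alpha(f;q)=\Big(\int_{q>0}q^\alpha f^{1-\alpha}\Big)^{1/(1-\alpha)}=\|f/q\|_{L^{1-\alpha}(q)},\qquad D_\alpha(q\|f)=-\log\Phi_\alpha(f;q).$$
Let $D_1=D$ be relative entropy. The functional $\Phi_\alpha(\cdot\,;q)$ is increasing and positively homogeneous. Since $1-\alpha<1$, the reverse Minkowski inequality gives
$$\Phi_\alpha\Big(\int f_y\,m(dy);q\Big)\ge\int\Phi_\alpha(f_y;q)\,m(dy) \tag{2}$$
for every $\sigma$-finite measure $m$.

Strategies are taken to be universally measurable. Let $p_\sigma(b^n)$ be the output density under $\sigma$, and define
$$C_{n,\alpha}=\inf_v\sup_\sigma D_\alpha(p_\sigma\|v),$$
where $v$ runs over probability densities of $b^n$. This quantity is nondecreasing in $\alpha$.

A feedback code is an ordinary code for one use of the channel $\sigma\mapsto p_\sigma$. Hence the following known results apply.

**Theorem II.1** (Minimax identity and one-shot bounds).

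(a) (Kemperman [22]; Nakiboğlu [23, Theorem 1].) $C_{n,\alpha}=\sup_P I_\alpha(P)$, over finitely supported priors $P$ on strategies. Here $I_1(P)=I(\sigma;B^n)$, and for $\alpha\neq1$,
$$I_\alpha(P)=\frac{\alpha}{\alpha-1}\log\int\Big(\sum_\sigma P(\sigma)p_\sigma^\alpha\Big)^{1/\alpha}.$$

(b) (Gallager [24].) For $1/2\le\alpha<1$,
$$\varepsilon_n(N)\le\exp\Big\{\tfrac{1-\alpha}{\alpha}\big(\log(N-1)-C_{n,\alpha}\big)\Big\}. \tag{3}$$

(c) (Arimoto [25].) For $\alpha>1$,
$$1-\varepsilon_n(N)\le\exp\Big\{\tfrac{1-\alpha}{\alpha}\big(\log N-C_{n,\alpha}\big)\Big\}. \tag{4}$$

Every input distribution can be realized by drawing a strategy at random, and every random strategy induces an input distribution. In this representation $\imath_n=\log(p_\sigma/\pi)(B^n)$, so
$$I(A^n\to B^n)=I(\sigma;B^n)\le\sup_\sigma D(p_\sigma\|v)\quad\text{for every }v.$$
Together with (a), this gives $C_{n,1}=C_n$.

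**Lemma II.1** (Stability from orders above one). If $\theta>0$ and $C_{n,1+\theta}<\infty$, then every input distribution satisfies
$$\mathbf E|\imath_n-C_n|\le(C_n-\mathbf E\imath_n)+2(C_{n,1+\theta}-C_n)+2/\theta+2. \tag{5}$$

*Proof.* Choose $v$ with $c=\sup_\sigma D_{1+\theta}(p_\sigma\|v)<\infty$. Write $\imath_n=X+Y$, where $X=\log(p_\sigma/v)$ and $Y=\log(v/\pi)$. Then $\mathbf Ee^{\theta(X-c)}\le1$ and $\mathbf Ee^Y\le1$. Since $x_+\le e^x$,
$$\mathbf E(\imath_n-C_n)_+\le c-C_n+1/\theta+1.$$
Use $|x|=2x_+-x$ and take the infimum over $v$. ∎

**The dynamic program.** Fix $0<\alpha<1$ and a Borel probability density $v$. Define
$$f_n(a^n,y^n)=v(y^n),\qquad f_{i-1}(a^{i-1},y^{i-1})=\inf_{a_i\in\mathbb A_i(a^{i-1})}\Phi_\alpha\big(f_i(a^i,y^{i-1},\cdot);\,q_i(\cdot\mid y^{i-1},a^i)\big). \tag{6}$$
On histories of positive likelihood, $(f_i/\prod_{j\le i}q_j)^{1-\alpha}$ is the Bellman function for minimizing $\mathbf E(v/p_\sigma)^{1-\alpha}$. By [26, Propositions 7.47, 7.48, 7.50], the $f_i$ are lower semianalytic, hence universally measurable, and nearly optimal universally measurable selectors exist. Therefore
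$$-\log f_0=\sup_\sigma D_\alpha(p_\sigma\|v). \tag{7}$$

## III. Channels with Finite Output Memory

### A. Smoothing Along a Feedback Strategy

We turn a reference density $v$ that is good at order $\alpha<1$ into one that is good at order $\alpha'>1$, by randomly resampling some of its coordinates. A counter $k$ records the time since the last resampling. Write
$$T_if(b)=\int\nu_i(b\mid y)f(y)\,dy$$
for conditional probability densities $\nu_i$, and let $k^+=\min(k+1,M)$.

**Lemma III.1** (Tensorization under feedback). Let $0<\alpha<1<\alpha'$ and $M\ge0$. Suppose that there are $t_0,\dots,t_M\in[0,1]$, numbers $\omega_0,\dots,\omega_M\ge0$ with $\omega_M=0$, and $\lambda\ge0$ such that
$$\Phi_{\alpha'}\big((1-t_k)e^{-\omega_{k^+}}f+t_ke^{-\omega_0}T_if;\ q\big)\ge e^{-\lambda-\omega_k}\,\Phi_\alpha(f;\tilde q) \tag{8}$$
for all $i$, all $0\le k\le M$, all $k$-close rows $q,\tilde q$ at time $i$, and all $f\ge0$. Then $C_{n,\alpha'}\le C_{n,\alpha}+n\lambda$.

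*Proof.* Fix $v$ and let $f_i$ be given by (6). Put $v_n^k(y^n)=v(y^n)$ and
$$v_{i-1}^k(y^{i-1};b_i^n)=(1-t_k)\,v_i^{k^+}(y^{i-1},b_i;b_{i+1}^n)+t_k\int\nu_i(b_i\mid y)\,v_i^0(y^{i-1},y;b_{i+1}^n)\,dy .$$
By backward induction, the integral of $v_i^k(y^i;\cdot)$ is the marginal density $v(y^i)$. Thus $v'=v_0^M$ is a probability density.

Let $a^i$ be admissible, and let $b^i,y^i$ agree in their last $k$ places. Let $p(b_{i+1}^n)$ be the output density of any strategy continuing from the history $(a^i,b^i)$. We claim that
$$\Phi_{\alpha'}\big(v_i^k(y^i;\cdot);p\big)\ge e^{-(n-i)\lambda-\omega_k}f_i(a^i,y^i). \tag{9}$$
For $i=n$ the left side is $v(y^n)$, and the claim holds.

Assume (9) at time $i$, and consider histories at time $i-1$. A continuing strategy consists of an input $a_i$ and, for each next output $b$, a further strategy with output density $p_b$. Put
$$q=q_i(\cdot\mid b^{i-1},a^i),\qquad \tilde q=q_i(\cdot\mid y^{i-1},a^i),\qquad f=f_i(a^i,y^{i-1},\cdot).$$
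By Tonelli's theorem, the left side of (9) at time $i-1$ equals $\Phi_{\alpha'}(F;q)$, where
$$F(b)=\Phi_{\alpha'}\big(v_{i-1}^k(y^{i-1};b,\cdot);p_b\big).$$
By (2) and the induction hypothesis,
$$F\ge e^{-(n-i)\lambda}\big[(1-t_k)e^{-\omega_{k^+}}f+t_ke^{-\omega_0}T_if\big].$$
Now (8) and $\Phi_\alpha(f;\tilde q)\ge f_{i-1}(a^{i-1},y^{i-1})$ prove (9) at time $i-1$.

Taking $i=0$, $k=M$ and using (7) gives
$$\sup_\sigma D_{\alpha'}(p_\sigma\|v')\le\sup_\sigma D_\alpha(p_\sigma\|v)+n\lambda .$$
Take the infimum over $v$. ∎

**Remark III.1** (Why input memory is harmless). The two sides of (9) have different output histories and the same input history. The encoder is free to send the same inputs after either output history, so channels with different past inputs are never compared.

### B. One-Letter Inequalities

**Lemma III.2** (Resampling). Let $q$ be a probability density, and let $\nu(b\mid y)\ge0$ satisfy $\int\nu(b\mid y)\,db\le1$. Define $T$ and $J$ from $\nu$ as above. If $0<\theta\le1/4$ and $\mathbf E[J_+^2e^{2\theta J}]\le\Gamma<\infty$, then for all $f\ge0$,
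$$\Phi_{1+\theta}(f+36\theta\,Tf;q)\ge e^{-8\Gamma\theta}\,\Phi_{1-\theta}(f;q).$$

*Proof.* By monotone convergence, we may assume that $f\le cq$ for some constant $c$. We may also assume that $f$ is not almost everywhere zero. Put $g=f/q$ and $u=(f+36\theta Tf)/q$, so that $0<u<\infty$ almost surely under $q$. For independent $B,Y\sim q$, let
$$X=\log\frac{g(Y)}{u(B)},\qquad X'=\log\frac{g(B)}{u(Y)},\qquad W=e^{(X+X')/2},\qquad S=\mathbf Ee^{X-J}.$$
It suffices to show that $\mathbf Ee^{\theta X}\le1+8\Gamma\theta^2$.

Since $g\le u$, we have $W\le1$. Also $Tf(b)/q(b)=\mathbf E[g(Y)e^{-J}\mid B=b]$, and therefore
$$\mathbf EW=\big(\mathbf E\sqrt{g/u}\big)^2\le\mathbf E[g/u]=1-36\theta S. \tag{10}$$

Next we show the pointwise inequality
$$e^{\theta X}+e^{\theta X'}\le2-\theta(1-W)+2\theta^2\big(X_+^2e^{\theta X}+(X')_+^2e^{\theta X'}\big). \tag{11}$$
By symmetry, let $X\ge X'$. If $X\le0$, then $e^{\theta X}\le1$ and $e^{\theta X'}\le W^\theta\le1-\theta(1-W)$. If $z=\theta X>0$, the left side is
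$$e^z+e^{-z}W^{2\theta}\le2\cosh z-2\theta e^{-z}(1-W).$$
In this case (11) follows from $2\cosh z\le2+z^2e^z$ and $2e^{-z}\ge1-z^2$.

We also have
$$X_+^2e^{\theta X}\le9e^{X-J}+4J_+^2e^{2\theta J}. \tag{12}$$
Indeed, the second term suffices if $0<X<2J$. If $X>0$ and $X\ge2J$, then $X^2e^{\theta X}\le X^2e^{X/4}\le9e^{X/2}\le9e^{X-J}$.

The variables $X$ and $X'$ have the same law, so (10)–(12) give
$$\mathbf Ee^{\theta X}\le1-18\theta^2S+2\theta^2(9S+4\Gamma)=1+8\Gamma\theta^2.\qquad∎$$

**Theorem III.1** (Continuity in the order, finite output memory).

(a) Under (H1), for $0<\alpha<1<\alpha'$,
$$C_{n,\alpha'}\le C_{n,\alpha}+\frac{nd}{2}\Big(\frac{\log\alpha}{\alpha-1}-\frac{\log\alpha'}{\alpha'-1}\Big). \tag{13}$$

(b) Under any of (H1)–(H3), there are $K<\infty$ and $\theta_0\in(0,1/2]$, depending only on the constants in the hypothesis, such that
$$C_{n,1+\theta}\le C_{n,1-\theta}+Kn\theta,\qquad0<\theta\le\theta_0. \tag{14}$$

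*Proof.* In each case we verify (8).

*Hypothesis (H1).* Take $M=0$ and $t_0=1$. Let $T_i$ be convolution with $N(0,(1/\alpha-1/\alpha')I_d)$.

Borell's inequality [12] states the following. Let $Z$ be standard Gaussian and let $U_\rho F(z)=\mathbf EF(\rho z+\sqrt{1-\rho^2}\,Z)$. For $F\ge0$, $p'<p<1$ and $\rho^2\le(1-p)/(1-p')$, one has $\|U_\rho F\|_{p'}\ge\|F\|_p$, with norms taken under the standard Gaussian measure.

Let $q=N(x,I_d)$, $F(z)=f(x+z/\sqrt\alpha)$ and $\rho^2=\alpha/\alpha'$. Then $U_\rho F(z)=T_if(x+z/\sqrt{\alpha'})$. Moreover, $q^\alpha$ is $e^{(1-\alpha)H_\alpha}$ times the density of $N(x,I_d/\alpha)$, where
$$H_\alpha=\frac d2\Big(\log2\pi+\frac{\log\alpha}{\alpha-1}\Big).$$
Hence
$$\Phi_{\alpha'}(T_if;q)=e^{H_{\alpha'}}\|U_\rho F\|_{1-\alpha'}\ge e^{H_{\alpha'}}\|F\|_{1-\alpha}=e^{H_{\alpha'}-H_\alpha}\Phi_\alpha(f;q).$$
This proves (13). Since $-\log(1-\theta^2)\le2\theta^2$ for $\theta\le1/2$, it also gives (14) with $K=d$.

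*Hypothesis (H2).* Take $M=0$ and $t_0=36\theta/(1+36\theta)$. For $\theta\le s$, Lemma III.2 gives (8) with $\lambda=(36+8\Gamma)\theta$.

*Hypothesis (H3).* Let $T_if=\mu_i\int f$, and define
$$G_0=0,\qquad G_{k+1}=\frac{4(G_k+\Lambda+2)}{\eta},\qquad\omega_k=G_M-G_k,\qquad\theta_0=\frac1{2(\Lambda+G_M)} .$$
Take $t_k=1/2$ for $k<M$, and $t_M=36\theta/(1+36\theta)$.

For $k=M$ we have $q=\tilde q$. Apply Lemma III.2 with $\nu=e^{-\omega_0}\mu_i$, for which $J\le\Lambda+G_M$. This gives (8) with $\lambda=K\theta$, where $K=36+8e(\Lambda+G_M)^2$.

For $k<M$, truncation and scaling allow us to assume $\int f=1$. Put $G=G_{k+1}$ and $E=\{f\ge e^{-G/2}\mu_i\}$. The function on the left of (8) is $\frac12e^{-\omega_0}(e^Gf+\mu_i)$. We have
$$(e^Gf+\mu_i)/q\ge e^{-\Lambda+(G/2)1_E},\qquad 1-e^{-\theta G/2}\ge\theta G/4,$$
and therefore
$$\log\Phi_{1+\theta}(e^Gf+\mu_i;q)\ge-\Lambda+q(E)\,G/4. \tag{15}$$

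Put $r=\tilde q(E^c)$. Since $\int_{E^c}f\le e^{-G/2}$, Hölder's inequality on $E$ and on $E^c$ gives
$$\int\tilde q^{1-\theta}f^\theta\le(1-r)^{1-\theta}+r^{1-\theta}e^{-\theta G/2}\le2^\theta-r\theta G/4\le1+\theta(1-rG/4).$$
Thus
$$\log\Phi_{1-\theta}(f;\tilde q)\le1-\tilde q(E^c)\,G/4. \tag{16}$$

The overlap condition gives $q(E)+\tilde q(E^c)\ge\eta$. By (15) and (16), the logarithm of the left side of (8), minus $\log\Phi_{1-\theta}(f;\tilde q)$, is at least
$$-\omega_0-\Lambda-2+\eta G/4=-\omega_k.$$
This proves (8). ∎

**Remark III.2** (The Gaussian constant is optimal). Consider $B_i=A_i+V_i$ with $d=1$ and $|A_i|\le a$. Product priors and product reference densities give $C_{n,\alpha}=nC_{1,\alpha}$. As $a\to\infty$,
$$C_{1,\alpha}=\log2a-H_\alpha+o(1).$$
The lower bound comes from the uniform prior, and the upper bound from $v(b)\propto\exp\{-(|b|-a)_+/\sqrt a\}$. So (13) becomes an equality in the limit.

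## IV. Channels with Fading Output Memory

Under (H4) the series $\sum\beta_k$ may diverge. A symbol-by-symbol coupling of two output sequences can then keep failing. We use instead a coupling that copies outputs for as long as a likelihood ratio stays near one. Let $d_H$ denote Hamming distance.

### A. Simulation of One Channel on Another

**Lemma IV.1** (Causal coupling). Assume (H4). For every $\epsilon>0$ there is $K<\infty$, depending only on $\epsilon$ and $(\beta_k)$, with the following property.

Let $\{r_i\}$ be any channel on the same alphabets, $\sigma$ a strategy, and $\tilde p$ a distribution on $\mathbb B^n$. There is a randomized encoder for $\{r_i\}$ that produces a symbol $Y_i$ after observing the output $B_i$, sends $A_i=\sigma_i(Y^{i-1})$, and achieves $Y^n\sim\tilde p$ and
$$\mathbf E\,d_H(B^n,Y^n)\le\epsilon n+K\big(1+D(\tilde p\|p_\sigma)+\Delta\big). \tag{17}$$
Here
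$$\Delta=\mathbf E\sum_iD\big(r_i(\cdot\mid B^{i-1},A^i)\,\|\,q_i(\cdot\mid B^{i-1},A^i)\big).$$

*Proof.* Write $\tilde p_i=\tilde p(\cdot\mid Y^{i-1})$, $r_i=r_i(\cdot\mid B^{i-1},A^i)$ and
$$e_i=\mathsf h^2\big(\tilde p_i,q_i(\cdot\mid Y^{i-1},A^i)\big)+\mathsf h^2\big(r_i,q_i(\cdot\mid B^{i-1},A^i)\big).$$
If $B^{i-1}$ and $Y^{i-1}$ agree in their last $k$ places, the triangle inequality gives
$$\mathsf h(\tilde p_i,r_i)\le\beta_k+\sqrt{2e_i}. \tag{18}$$
Fix $\delta\in(0,1)$, an integer $g$, and a multiple $L$ of $g$. Divide time into blocks of length $L$, and each block into windows of length $g$. Each block has two phases.

*Step 1: Synchronization.* Given $B_i$, draw $Y_i$ from the maximal coupling of $r_i$ and $\tilde p_i$. Continue until the end of the first window in which all $g$ pairs agree, or until the block ends.

Choose $e_0>0$ with $\beta_0+\sqrt{2e_0}<1$, and call step $i$ *bad* if $e_i>e_0$. By (18) and $\sum\min(q,\tilde q)\ge\frac12(1-\mathsf h^2(q,\tilde q))^2$, a step that is not bad produces agreement with conditional probability at least some $\eta>0$. This $\eta$ depends only on $\beta_0$ and $e_0$.

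Hence each window, with conditional probability at least $\eta^g$, either agrees throughout or contains a bad step. The number of such windows in this phase is at most one plus the number of bad steps. The expected length of the phase is therefore at most
$$g\eta^{-g}\Big(1+e_0^{-1}\,\mathbf E\sum_{\rm block}e_i\Big). \tag{19}$$

*Step 2: Copying.* Suppose that $m\ge1$ steps of the block remain, and condition on everything that has happened. Let $P(y^j)$ be the probability that the next $j$ outputs are $y^j$ if the encoder keeps setting $Y=B$. Let $\tilde P(y^j)$ be their conditional probability under $\tilde p$, given the past of $Y$. Put
$$Z_j=\tilde P(y^j)/P(y^j),\qquad\tau=\min\{j:|\sqrt{Z_j}-1|>\delta\}.$$

With probability $1-(1-\delta)^2$, the encoder abandons copying at once. Otherwise it copies at the steps $j<\tau$ and abandons at step $\tau$, before choosing $Y_\tau$. The probability of producing $y^j$ entirely by copying is
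$$c(y^j)=(1-\delta)^2P(y^j)1\{\tau>j\}\le\tilde P(y^j).$$
From the step at which it abandons until the end of the block, the encoder draws $y_j$, given $y^{j-1}$, with probability proportional to $\tilde P(y^j)-c(y^j)$.

If the first $j-1$ symbols have law $\tilde P$, then the probability of producing $y^{j-1}$ and not copying at step $j$ is $\tilde P(y^{j-1})-\sum_{y_j}c(y^j)$. This is exactly the normalizing constant of the draw. By induction, all $m$ symbols have law $\tilde P$.

Let $\mathsf h_j$ be the Hellinger distance between the conditional laws of $y_j$ under $P$ and $\tilde P$. Under $P$, the process $Z_j$ is a supermartingale, and
$$\mathbf E_P\big[\sqrt{Z_j}\mid y^{j-1}\big]=\sqrt{Z_{j-1}}\,(1-\mathsf h_j^2).$$
With $\rho=\min(\tau,m)$, it follows that
$$\delta^2P(\tau\le m)\le\mathbf E_P(\sqrt{Z_\rho}-1)^2\le2\,\mathbf E_P\sum_{j\le\rho}\sqrt{Z_{j-1}}\,\mathsf h_j^2\le4\,\mathbf E_P\sum_{j\le\rho}\mathsf h_j^2 .$$
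At a step $j\le\rho$, the histories agree in their last $g+j-1$ places. Multiplying the last expectation by $(1-\delta)^2$ turns it into an expectation under the actual process, on the event that copying starts. By (18), the probability of abandoning in the block is therefore at most
$$2\delta+8\delta^{-2}\sum_{k\ge g}\beta_k^2+16\delta^{-2}\,\mathbf E\sum_{\rm block}e_i. \tag{20}$$

*Step 3: Conclusion.* In a final incomplete block, use maximal coupling throughout. Each synchronization step and each copying phase has the conditional law prescribed by $\tilde p$, given the joint past at its start. Hence $Y^n\sim\tilde p$. Since $\mathsf h^2\le D$, the chain rule gives
$$\mathbf E\sum_ie_i\le D(\tilde p\|p_\sigma)+\Delta .$$

A block has disagreements only during synchronization or after abandoning. By (19) and (20),
$$\mathbf E\,d_H\le L+n\Big(\frac{g\eta^{-g}}L+2\delta+\frac8{\delta^2}\sum_{k\ge g}\beta_k^2\Big)+\Big(\frac{g\eta^{-g}}{e_0}+\frac{16L}{\delta^2}\Big)\mathbf E\sum_ie_i .$$
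Choose first $\delta$, then $g$, then $L$, so that the coefficient of $n$ is at most $\epsilon$. ∎

### B. Continuity in the Order

Let $R_t(y^n\mid b^n)$ replace each symbol independently, with probability $t$, by a uniform symbol. This kernel is symmetric and satisfies
$$-\log R_t(y^n\mid b^n)\le\psi_t(b^n,y^n):=n\log\frac1{1-t}+d_H(b^n,y^n)\log\frac{|\mathbb B|}t .$$
Consequently, for any jointly distributed $B^n,Y^n$,
$$H(B^n\mid Y^n)\le\mathbf E\psi_t,\qquad H(Y^n\mid B^n)\le\mathbf E\psi_t. \tag{21}$$

**Theorem IV.1** (Continuity in the order, fading output memory). Assume (H4). For every $\epsilon>0$ there are $\theta\in(0,1/2]$ and $K<\infty$, depending only on $\epsilon$, $|\mathbb B|$ and $(\beta_k)$, such that
$$C_{n,1+\theta}\le C_{n,1-\theta}+\epsilon n+K. \tag{22}$$

*Proof.* Choose $t$ small, and then apply Lemma IV.1 with a small enough $\epsilon$. This gives $K$ such that every coupling provided by that lemma satisfies
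$$2\mathbf E\psi_t\le\epsilon n+K\big(1+D(\tilde p\|p_\sigma)+\Delta\big). \tag{23}$$
Choose $\theta\le1/2$ with $(1-\theta)/\theta\ge K$.

Fix a strictly positive distribution $v$. Such distributions suffice in the definition of $C_{n,1-\theta}$. Let $f_i>0$ be given by (6) with $\alpha=1-\theta$, and define the channel
$$r_i(b\mid b^{i-1},a^i)\propto q_i(b\mid b^{i-1},a^i)^{1-\theta}f_i(a^i,b^{i-1},b)^\theta .$$
For every history and every admissible input,
$$\sum_br_i\log\frac{r_i}{f_i}+\frac{1-\theta}\theta D(r_i\|q_i)=-\log\Phi_{1-\theta}(f_i;q_i)\le-\log f_{i-1}.$$
Take expectations under any randomized encoder for $\{r_i\}$ and sum over $i$. The terms $\log f_i$ telescope. Using $\sum_iH(B_i\mid B^{i-1},A^i)\le H(B^n)$ and (7), we obtain
$$D(\mathbf P_{B^n}\|v)+\frac{1-\theta}\theta\Delta\le\sup_{\sigma'}D_{1-\theta}(p_{\sigma'}\|v). \tag{24}$$

Let $v'=R_tv$. Given $\sigma$, put $\tilde p\propto p_\sigma^{1+\theta}(v')^{-\theta}$. Then
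$$D_{1+\theta}(p_\sigma\|v')=D(\tilde p\|v')-\frac{1+\theta}\theta D(\tilde p\|p_\sigma). \tag{25}$$
Apply Lemma IV.1 to $\{r_i\}$, $\sigma$ and $\tilde p$. Since $v'(Y^n)\ge v(B^n)R_t(Y^n\mid B^n)$, inequality (21) gives
$$D(\tilde p\|v')=-H(Y^n)-\mathbf E\log v'(Y^n)\le D(\mathbf P_{B^n}\|v)+2\mathbf E\psi_t. \tag{26}$$

Combine (23)–(26). By the choice of $\theta$, the coefficients of $\Delta$ and $D(\tilde p\|p_\sigma)$ are nonpositive. Hence
$$D_{1+\theta}(p_\sigma\|v')\le\sup_{\sigma'}D_{1-\theta}(p_{\sigma'}\|v)+\epsilon n+K.$$
Take the supremum over $\sigma$ and the infimum over $v$. ∎

## V. Recursive Nonlinear Channel Models

In all of the following examples, the dependence on $A^i$ is an arbitrary Borel one.

**Example V.1** (Correlated Gaussian noise). Let
$$B_i=\varphi_i(B^{i-1})+h_i(A^i)+V_i,$$
where $V^n$ is any nondegenerate Gaussian vector independent of the message. Both ends can subtract $\varphi_i$ and the noise mean, and then apply the inverse Cholesky factor of the noise covariance. This causal bijection changes neither the codes nor $\imath_n$, and it produces a channel satisfying (H1). Thus the Gaussian linear models of [1], [4] are covered under any pathwise input constraint, and so are their versions with nonlinear input distortion.

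**Example V.2** (Non-Gaussian noise). In the same recursion, let the $V_i\in\mathbb R^d$ be independent. Suppose that they have uniformly bounded densities and uniformly bounded moments of some order $r>0$. Subtract $\varphi_i$ and take $\nu_i(b\mid y)\propto(1+|b-y|)^{-d-1}$. Then $e^J\le c(1+|V_i-V_i'|)^{d+1}$, where $V_i'$ is an independent copy of $V_i$. So (H2) holds for small $s$.

**Example V.3** (Nonlinear output memory). Let $B_i=h_i(B_{i-M}^{i-1},A^i)+V_i$, with uniformly bounded $h_i$ and independent standard Gaussian $V_i$. Gaussian densities with bounded means have an integrable envelope and overlap uniformly. So (H3) holds.

**Example V.4** (Finite output alphabets). Every channel $q_i(b\mid a^i)$ with a finite output alphabet satisfies (H2), with $\nu_i$ uniform. In (14) one can take $K=36+8e\log^2|\mathbb B|$.

A finite hidden state is also allowed, if the joint probabilities of the output and the next state are uniformly bounded below. By Birkhoff's contraction theorem for positive matrices, the $\beta_k$ then decay geometrically, and (H4) holds.

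## VI. Achievability, Strong Converse and Information Stability

### A. The Coding Theorem

**Theorem VI.1** (Operational meaning of FTFI capacity). Assume one of (H1)–(H4), with constants independent of $n$, and assume $C_n<\infty$.

(a) *Information stability.* If a sequence of input distributions satisfies $I(A^n\to B^n)=C_n-o(n)$, then $\mathbf E|\imath_n-C_n|=o(n)$.

(b) *Achievability and strong converse.* For every $\delta>0$ there is $c>0$ such that, for all large $n$,
$$\log N\le C_n-\delta n\ \Longrightarrow\ \varepsilon_n(N)\le e^{-cn},$$
$$\log N\ge C_n+\delta n\ \Longrightarrow\ \varepsilon_n(N)\ge1-e^{-cn}.$$
In particular, the feedback $\epsilon$-capacity equals $\liminf C_n/n$ for every $\epsilon\in[0,1)$.

(c) *Finite blocklength.* Under any of (H1)–(H3), let $K,\theta_0$ be as in (14). For $\epsilon\in(0,1)$ put $\ell=-\log\min(\epsilon,1-\epsilon)$. If $\ell\le Kn\theta_0^2$, then
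$$C_n-2\sqrt{Kn\ell}\le\log N^*(n,\epsilon)\le C_n+2\sqrt{Kn\ell}+\ell .$$

(d) *Gaussian noise.* Under (H1), put $x=(C_n-\log N)/(nd)$ and $\mathcal E(x)=\frac12(e^{2x}-1-2x)$. Then
$$\varepsilon_n(N)\le e^{-nd\,\mathcal E(x)}\quad\text{if }0<x\le\tfrac12\log2,$$
$$1-\varepsilon_n(N)\le e^{-nd\,\mathcal E(x)}\quad\text{if }x<0 .$$

*Proof.* We have $C_{n,1-\theta}\le C_n\le C_{n,1+\theta}$. By (14) or (22), for every $\delta>0$ there is a fixed $\theta$ for which both $C_{n,1\pm\theta}$ lie within $\delta n/2+O(1)$ of $C_n$. Part (a) follows from (5), and part (b) from (3) and (4).

For (c), inequalities (3), (4) and (14) give
$$C_n-Kn\theta-\ell/\theta\le\log N^*(n,\epsilon)\le C_n+Kn\theta+\ell/\theta+\ell .$$
Take $\theta=\sqrt{\ell/(Kn)}$.

For (d), let one of the two orders in (13) tend to one, and use monotonicity in the order. With $\rho=(1-\alpha)/\alpha$, this gives, for $\alpha$ on either side of one,
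$$\rho\,C_{n,\alpha}\ge\rho\,C_n-\frac{nd}2\big[(1+\rho)\log(1+\rho)-\rho\big].$$
Insert this in (3) or (4), with $1+\rho=e^{2x}$. ∎

No maximizing distribution is assumed to exist. The order $\sqrt n$ in (c) cannot be improved, since it is attained by memoryless channels of positive dispersion.

### B. The Critical Rate of Forgetting

Hypothesis (H4) allows $\beta_k=O(k^{-\gamma})$ for every $\gamma>1/2$. The exponent cannot be lowered.

**Theorem VI.2** (Failure below exponent $1/2$). For every $\gamma\in(0,1/2)$ there is a time-varying binary erasure channel with $\beta_0\le1/2$ and $\beta_k=O(k^{-\gamma})$ whose feedback capacity is strictly smaller than $\lim C_n/n$.

*Proof.* We construct signs $X_i\in\{\pm1\}$ independent of the message. The output is $B_i=A_i\in\{0,1\}$ if $X_i=1$, and an erasure otherwise. Past signs can thus be read from past outputs.

Fix $\rho\in(2\gamma,1)$. Let $\vartheta_j=2^{-1-\gamma j}$, and let $\ell_j$ be the least odd integer that is at least $\ell\,2^{\rho j}$. Choose $\ell$ so large that
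$$\sum_{j\ge0}\exp(-\ell_j\vartheta_j^2/2)\le1/4. \tag{27}$$

A block of level 0 is a *header* of $\ell_0$ signs. A block of level $j\ge1$ is a header of $\ell_j$ signs followed by two blocks of level $j-1$. Its header is the *parent* of their headers. Since $\rho<1$, a block of level $j$ has length $\sum_{k\le j}2^{j-k}\ell_k=\Theta(2^j)$.

Start with a fair sign $X_1$. Follow it by blocks of levels $0,1,2,\dots$, whose headers have parent $X_1$. Given the past, the signs of a level-$j$ header are independent, with mean $\vartheta_j$ times the majority sign of the parent.

A sign in a level-$j$ header depends only on the preceding $O(2^j)$ outputs. Reversing the parent's majority moves its row by Hellinger distance at most $\vartheta_j$. Hence we can take $\beta_0\le1/2$ and $\beta_k=O(k^{-\gamma})$.

By symmetry, $\mathbf P(X_i=1)=1/2$. Thus $I(A^i;B_i\mid B^{i-1})\le\frac12\log2$, with equality for independent uniform inputs. So $C_n=\frac n2\log2$.

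The ancestors of a header have distinct levels. By Hoeffding's inequality and (27), the majority of each header equals $X_1$ with probability at least $3/4$, for either value of $X_1$. Therefore $\mathbf E[X_i\mid X_1=-1]\le0$ for all $i$, and this mean is at most $-1/4$ in level-0 headers. These headers occupy at least a fixed fraction $c>0$ of $\{1,\dots,n\}$ for large $n$. For any feedback code with message $W$,
$$I(W;B^n\mid X_1=-1)\le\frac n2(1-c/4)\log2 .$$
If the error probability vanishes, it also vanishes conditionally on $X_1=-1$. By Fano's inequality, the capacity is at most $\frac12(1-c/4)\log2$. ∎

### C. Average Transmission Cost

Assume (H4), and consider Borel costs satisfying
$$0\le c_n(a^n,b^n)\le\bar cn,\qquad|c_n(a^n,b^n)-c_n(a^n,y^n)|\le\bar c\,d_H(b^n,y^n), \tag{28}$$
with $\bar c$ independent of $n$. These include all uniformly bounded per-letter costs of Classes B and C in [1]. Define
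$$C_n(\kappa)=\sup\{\mathbf E\imath_n:\mathbf Ec_n\le n\kappa\}.$$
This function is nondecreasing. It is concave because $I(\sigma;B^n)$ is concave in the law of $\sigma$.

**Lemma VI.1** (Conditioning on an event). Assume (H4) and (28). For every $\epsilon>0$ there is $K$, independent of $n$, with the following property. For every input distribution and every event $F$ of positive probability determined by $(A^n,B^n)$, some input distribution has

- directed information at least $\mathbf E[\imath_n\mid F]-\xi$, and
- expected cost at most $\mathbf E[c_n\mid F]+\xi$,

where $\xi=\epsilon n+K(1-\log\mathbf P(F))$.

*Proof.* Realize the input distribution by a random strategy $\sigma$. Conditioning on $F$ changes the law of $(\sigma,B^n)$ by relative entropy $\ell=-\log\mathbf P(F)$. Let $\tilde p_\sigma$ and $\tilde\pi$ be the conditional and marginal output laws given $F$.

Draw $\sigma$ from its law given $F$, and apply the construction of Lemma IV.1 with $r_i=q_i$ and $\tilde p=\tilde p_\sigma$. Then $(A^n,Y^n)$ has the original law conditioned on $F$. The average of $D(\tilde p_\sigma\|p_\sigma)$ is at most $\ell$, so $\mathbf Ed_H\le\epsilon'n+K'(1+\ell)$, with $\epsilon'$ as small as we wish. With (28), this gives the cost bound.

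For the new input distribution,
$$I(A^n\to B^n)\ge I(\sigma;B^n)\ge I(\sigma;Y^n)-H(Y^n\mid B^n).$$
Also,
$$I(\sigma;Y^n)=\mathbf E[\imath_n\mid F]+\mathbf E\big[D(\tilde p_\sigma\|p_\sigma)\mid F\big]-D(\tilde\pi\|\pi)\ge\mathbf E[\imath_n\mid F]-\ell .$$
Apply (21), choosing first $t$ and then $\epsilon'$ small. ∎

**Theorem VI.3** (Stability of information and cost). Assume (H4) and (28). Suppose that for every $\kappa$ near $\kappa_0$ the constraint is feasible for large $n$, and $C_n(\kappa)/n\to C(\kappa)$. Suppose also that $C$ is not affine on any neighborhood of $\kappa_0$.

(a) If $\mathbf Ec_n\le n\kappa_0$ and $\mathbf E\imath_n/n\to C(\kappa_0)$, then $c_n/n\to\kappa_0$ and $\imath_n/n\to C(\kappa_0)$ in probability.

(b) The feedback capacity under the average cost constraint $\kappa_0$ is $C(\kappa_0)$.

*Proof.* (a) Put $Z_n=(c_n,\imath_n)/n$ and $z=(\kappa_0,C(\kappa_0))$. The $Z_n$ are uniformly integrable, because $c_n/n$ is bounded and
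$$\mathbf P(\imath_n<-x)\le e^{-x},\qquad\mathbf P(\imath_n>n\log|\mathbb B|+x)\le e^{-x}.$$
If a subsequence of $\mathbf Ec_n/n$ had a limit below $\kappa_0$, then the concave nondecreasing function $C$ would be constant near $\kappa_0$. Hence $\mathbf EZ_n\to z$.

Suppose that $Z_n$ does not converge to $z$ in probability. Along a subsequence, one coordinate has mean absolute deviation bounded away from zero. Let $F_n$ be the event that this coordinate exceeds its mean. By uniform integrability, $\mathbf P(F_n)$ stays away from 0 and 1. Along a further subsequence, the conditional means of $Z_n$ given $F_n$ and $F_n^c$ converge to distinct points $z',z''$, and $z$ lies strictly between them.

By Lemma VI.1, each of $z',z''$ is attained in the limit by actual input distributions, up to a decrease in cost or an increase in information. Mix these distributions with the original ones, using a small weight $u>0$. By concavity, the points $z+u(z'-z)$ and $z+u(z''-z)$ lie on or below the graph of $C$. The point $z$ lies on the graph and strictly between them. So $C$ is affine near $\kappa_0$, a contradiction.

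(b) Fano's inequality gives the converse. For achievability, let $0<R<C(\kappa_0)$, and draw $\lceil e^{nR}\rceil$ independent strategies from a distribution as in (a). By (a) and threshold decoding, some sequence of codes has vanishing error probability and expected cost at most $n\kappa_0+o(n)$. Replace a suitable vanishing fraction of the strategies, the costliest ones, by a strategy of expected cost at most $n\kappa_1$, where $\kappa_1<\kappa_0$ is fixed and feasible. This restores the constraint, and the error probability still vanishes. ∎

**Example VI.1** (Affine pieces). Let the first input choose, for the whole block, between a useless channel of cost zero and a noiseless binary channel of cost one per symbol. This channel satisfies (H4), and $C(\kappa)=\kappa\log2$ on $[0,1]$. For $\kappa<1$, a fraction at least $1-\kappa$ of the messages must use the useless channel. The feedback capacity is therefore zero. So the last hypothesis of Theorem VI.3 cannot be omitted.

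## VII. Conclusion

Under (H1)–(H4), FTFI capacity is the operational feedback capacity, and information stability follows from the assumptions on the noise and the output memory. Stationarity and forgetting of inputs are not needed. For the channels covered here, the information structures found in [1] therefore describe input distributions that achieve capacity, subject to the hypotheses of Theorem VI.3 when the cost constraint is an average one.

We have not determined the exact coefficient of $\sqrt n$, or what happens at the borderline $\beta_k\asymp k^{-1/2}$. Our results also do not cover unbounded costs on the outputs, as in the control of unstable plants.
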